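# Optimal Label-Free Detectors for Linear Models under Stealthy Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model can be defended against false data injection by switching to a recovery model when an anomaly detector raises an alarm. We determine how close this defence can come to the best of all predictors when the detector is designed from the features alone. With $d$ unprotected features and attack probability $\gamma\le 1/d$, the optimally tuned energy detector loses a worst-case factor of order $\sqrt{d/\gamma}$. A detector shaped by the tail of the feature distribution loses at most $d+2\sqrt d+2$, needs only second moments, and keeps training convex. No detector improves the order $d$, and no ellipsoid improves the leading constant. For detectors learned from $n$ samples, the optimal factor is of order $\min\{1/\gamma,\ d+d/(n\gamma)\}$.

## I. Introduction

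A detector protects a predictive model by confining the attacker to the inputs that it accepts. Eriksson, Zachariah and Teixeira [1] combine an energy (Mahalanobis) detector with a switched linear model, and show that the resulting adversarial risk is convex. Their detector is *label-free*: it depends only on the distribution of the features. It can therefore be fixed before training and shared by all models that read the same sensors. It is not known how much risk this design gives away, or whether another label-free detector would do better.

Other acceptance regions have been studied for other purposes. Outlier removal can bound all linear functions, or the second moments of low-degree polynomials, on the retained data, given bounded bit length [2] or light tails [3]. Gotoh and Takeda [4] fit ellipsoids using the conditional value-at-risk (CVaR) [5]. The same geometry arises in bounded optimal designs [6], and was recently used for conformal prediction [7]. The ellipsoid used below is a centred and rescaled form of that construction, and its optimality condition is known. None of these works compares the risk under attack with the optimal risk.

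We make this comparison for regression. Our contributions are (i) the exact order of the loss of the energy detector, (ii) a detector whose loss stays bounded as $\gamma\to0$, with a matching lower bound for all detectors, and (iii) matching bounds for finite samples.

| Detector | Worst-case ratio to the optimal risk | Propositions |
|---|---|---|
| Energy, best threshold, $d\ge2$ | $\asymp\min\{1/\gamma,\sqrt{d/\gamma}\}$ | 1 |
| Best label-free | $\asymp\min\{1/\gamma,\ d\}$ | 2–4 |
| Best learned from $n$ samples | $\asymp\min\{1/\gamma,\ d+d/(n\gamma)\}$ | 5–6 |

The ratio $1/\gamma$ is achieved by discarding the unprotected features. On a logarithmic scale, the energy detector thus obtains half of the possible improvement.

*Notation:* We write $t_+=\max\{t,0\}$, $e_i$ for the standard basis, and $\preceq$ for the semidefinite order. The symbol $\asymp$ means equality up to universal constant factors.

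## II. Problem Formulation

The features $x=(x_p,x_u)$ have a protected part, possibly empty, and an unprotected part $x_u\in\mathbb R^d$. All variables have finite second moments. The imputation $g(x_p)=(x_p,Ax_p)$ is given. We assume that the residual $u=x_u-Ax_p$ is independent of $x_p$, with mean zero and covariance $\Sigma\succ0$. Its distribution is otherwise arbitrary.

An outcome $y$ is *admissible* if $\mathbb E[y\mid x]=\beta^\top x$ for some $\beta$. Let $b$ be the unprotected part of $\beta$, and put
$$s=b^\top u,\qquad v=y-\beta^\top g(x_p),\qquad \sigma^2=\mathbb E(y-\beta^\top x)^2 .$$
Then $\mathbb E[v\mid x_p]=0$ and $\mathbb Ev^2=\mathbb Es^2+\sigma^2$.

As in [1], with probability $\gamma\in(0,1)$ an attacker who knows $y$ and the predictor replaces $x_u$. The risk of a predictor $f$ is
$$R(f)=(1-\gamma)\,\mathbb E(y-f(x))^2+\gamma\,\mathbb E\sup_{z:\,z_p=x_p}(y-f(z))^2 .$$
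Its excess risk is $\Delta(f)=R(f)-(1-\gamma)\sigma^2$. Let $\Delta^*$ be the infimum of $\Delta(f)$ over **all** measurable $f$.

**Definition 1.** A *detector* is a measurable function $\delta(x)\in\{0,1\}$. It accepts $x$ if $\delta(x)=0$, and its false alarm rate is $\mathbb P(\delta(x)=1)$. Its *switched models* are
$$f(x)=(1-\delta(x))\,\theta_0^\top x+\delta(x)\,\theta_1^\top x,$$
and $\Delta(\delta)$ is the infimum of their excess risks. The *energy detector* accepts when $u^\top\Sigma^{-1}u\le\tau$.

**Definition 2.** For a given feature distribution, the *price* of $\delta$ is
$$\rho(\delta)=\sup\ \Delta(\delta)/\Delta^*,$$
where the supremum is over admissible outcomes with $\Delta^*>0$. For a random detector, $\Delta(\delta)$ is replaced by its expectation.

Thus the detector is chosen before the outcome, and both linear models are chosen after it. An upper bound on the price also bounds the ratio of the full risks. Our lower bounds have $\sigma=0$, so they apply to that ratio too.

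The aim is to find the smallest price that can be guaranteed for every feature distribution.

## III. Theoretical results

We first bound the optimal risk from below. Define
$$W=\gamma\,\mathbb Ev^2,\qquad K=\inf_{r\ge0}\big\{(1-\gamma)\,\mathbb E(|s|-r)_+^2+\gamma r^2\big\}.$$

**Lemma 1.** We have $\Delta^*\ge K+W$, and every detector has price at most $1/\gamma$.

*Proof.* Fix $f$, condition on $x_p$, and let $r=\sup_{z:z_p=x_p}|f(z)-\beta^\top g(x_p)|$. On clean data, $|\beta^\top x-f(x)|\ge(|s|-r)_+$. For each fixed $z$,
$$\mathbb E[(y-f(z))^2\mid x_p]=\mathbb E[v^2\mid x_p]+(f(z)-\beta^\top g(x_p))^2 .$$
The conditional loss under attack is therefore at least $\mathbb E[v^2\mid x_p]+r^2$. Weighting the two losses and averaging over $x_p$ gives the first claim.

The model $\beta^\top g(x_p)$ is a switched model of every detector. Its excess risk is $(1-\gamma)\mathbb Es^2+W\le W/\gamma$, which gives the second claim. ∎

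For $\alpha>0$, put
$$\kappa=\frac{\alpha(1-\gamma)}{\gamma},\qquad T=\inf_{t\ge0}\big\{\mathbb E(s^2-t)_++\alpha t\big\}.$$
For $\alpha<1$, $T/\alpha$ is the CVaR of $s^2$, that is, its mean over its upper $\alpha$-tail [5].

**Lemma 2.** Let $\delta$ depend only on $u$, accept $u=0$, and have false alarm rate at most $\alpha$. Let $h$ be the supremum of $|b^\top u|$ over accepted $u$. Then
$$\Delta(\delta)\le(1+\kappa)K+\big(\sqrt W+\sqrt\gamma\,h\big)^2. \tag{1}$$
If $h^2\le HT/\alpha$ for every $b$, then
$$\rho(\delta)\le 2+\kappa+H(1+1/\kappa). \tag{2}$$
Both bounds hold for random detectors, with the false alarm rate and $h^2$ replaced by their expectations.

*Proof.* By Cauchy–Schwarz, $s^2\le(1+\kappa)(|s|-r)_+^2+(1+1/\kappa)r^2$. Taking $t=(1+1/\kappa)r^2$ and minimizing over $r$ gives
$$(1-\gamma)T\le(1+\kappa)K. \tag{3}$$

Use the switched model $f=\beta^\top g(x_p)+(1-\delta)s$. Its clean excess loss is $\mathbb E[s^2\delta]$. This is at most $T$, because $s^2\delta\le(s^2-t)_++t\delta$. Its loss under attack is at most $(|v|+h)^2$. Minkowski's inequality and (3) now give (1).

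Under the further hypothesis, (3) gives $\gamma h^2\le H(1+1/\kappa)K$. By Cauchy–Schwarz, the square in (1) is then at most $(1+H(1+1/\kappa))(K+W)$, and Lemma 1 gives (2). The same steps apply when expectations include the randomness of $\delta$. ∎

All our lower bounds use no protected features and an outcome $y=b^\top u$, so that $\Delta=R$. Since $\mathbb Ey=0$, for every $f$ and every point $z$,
$$R(f)\ge(1-\gamma)\mathbb E(y-f(u))^2+\gamma\,\mathbb Ey^2+\gamma f(z)^2. \tag{4}$$
Truncating $b^\top u$ to $[-r,r]$ shows that
$$\Delta^*\le\mathbb E(|y|-r)_+^2+\gamma\,\mathbb E(|y|+r)^2. \tag{5}$$
In particular, $\Delta^*\le4\gamma$ when $|y|\le1$.

In these examples we may also assume $\theta_1=0$. Two slabs $\{|a^\top u|\le c\}$ with $a\neq0$ cannot cover $\mathbb R^d$. After exchanging the two outputs of $\delta$ if necessary, the alarm region therefore lies in no slab. Any $\theta_1\ne0$ then has infinite risk by (4). No exchange is needed when the acceptance region is bounded.

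**Proposition 1.** For every feature distribution, the energy detector with $\tau=\sqrt{d/\gamma}$ has price at most $4\sqrt{d/\gamma}$. For every $d\ge2$ and $\gamma$, there is a distribution for which every threshold has price at least
$$\tfrac18\min\{1/\gamma,\sqrt{(d-1)/\gamma}\}.$$

*Proof.* By Markov's inequality, the false alarm rate is at most $\alpha=d/\tau$, so $\kappa\le\tau$. Also $\gamma h^2=\gamma\tau\,\mathbb Es^2\le\tau W$. Since $\tau\ge1$, (1) gives $\Delta(\delta)\le4\tau(K+W)$.

For the lower bound, let $p=\min\{1,\sqrt{\gamma(d-1)}\}$ and let $y=u_1$ be a uniform sign. Independently, let $(u_2,\dots,u_d)$ be uniform on $\{\pm p^{-1/2}\}^{d-1}$ with probability $p$, and zero otherwise. Then $\Sigma=I$ and $\Delta^*\le4\gamma$.

If $\tau<1+(d-1)/p$, the event of probability $p$ raises an alarm. Hence $R\ge(1-\gamma)p+\gamma\ge p$.

Otherwise all clean data are accepted, and $\gamma\tau\ge p$. Put $t=\theta_0^\top e_1$ and apply (4) at $z=\sqrt\tau e_1$:
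$$R\ge(1-\gamma)(1-t)^2+\gamma+pt^2\ge\gamma+\frac{(1-\gamma)p}{1-\gamma+p}\ge\frac p{1+p}.$$
In both cases $R/\Delta^*\ge p/(8\gamma)$. ∎

In this example, a heavy tail in irrelevant directions forces the energy detector to widen in the relevant one. To avoid this, we let the tail determine the shape of the region.

**Definition 3.** The *tail detector* at level $\alpha>0$ accepts when $u^\top Qu\le1$, where $Q\succ0$ minimizes
$$\mathbb E(u^\top Qu-1)_+-\frac\alpha d\log\det Q. \tag{6}$$

The objective is strictly convex and is at least $\operatorname{tr}(Q\Sigma)-1-(\alpha/d)\log\det Q$. It therefore has a unique minimizer.

**Proposition 2.** For every feature distribution, the tail detector has false alarm rate at most $\alpha$, and
$$\rho(\delta)\le d+2+\kappa+d/\kappa .$$
In particular, $\alpha=\sqrt d\,\gamma/(1-\gamma)$ gives $\rho(\delta)\le d+2\sqrt d+2$.

*Proof.* Write $q=u^\top Qu$. The one-sided directional derivatives of (6) at $Q$ are nonnegative. By dominated convergence, they can be computed under the expectation.

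The direction $-Q$ gives $\mathbb E[q\,\mathbf 1_{q>1}]\le\alpha$, which bounds the false alarm rate.

Next take the direction $bb^\top-tQ$ with $t\ge0$. The derivative of $(q-1)_+$ is zero where $q<1$. Elsewhere it is at most $(s^2-tq)_+\le(s^2-t)_+$. Hence
$$0\le\mathbb E(s^2-t)_+-\frac\alpha d\,b^\top Q^{-1}b+\alpha t .$$
Thus $h^2=b^\top Q^{-1}b\le dT/\alpha$ for every $b$, and (2) applies with $H=d$. ∎

We note four consequences.

- Training remains convex. The model in Lemma 2 is secure in the sense of [1], and [1, Proposition 2] applies with $\tau\Sigma$ replaced by $Q^{-1}$.
- The detector needs only a rough value of $\gamma$. Its price is at most $2d+3$ throughout $1\le\kappa\le d$.
- Independence can be weakened to $\mathbb E[u\mid x_p]=0$ with nonsingular conditional covariance. One solves (6) for each conditional distribution and applies the same proofs given $x_p$.
- If $b\neq0$ were known, the tail detector for the scalar $s$, with $\kappa=1$, would lose a factor of at most 5. The dependence on $d$ is therefore due to the absence of labels.

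We next show that this dependence cannot be removed. We use the following result on Kerdock codes [8]. *For $m=4^j$ with $j\ge1$, there are $m/2+1$ orthonormal bases of $\mathbb R^m$ such that vectors from different bases have inner product $\pm m^{-1/2}$.*

Let $\Phi$ consist of these vectors and their negatives. Then $|\Phi|=m(m+2)$, and the uniform distribution on $\Phi$ has covariance $I/m$.

**Proposition 3.** For every $d$ and $\gamma$, there is a feature distribution for which every detector, deterministic or random, has price at least $\frac1{96}\min\{d,1/\gamma\}$. No restriction is placed on its shape or false alarm rate.

*Proof.* Prices are at least 1, so assume $\min\{d,1/\gamma\}>4$. Let $m$ be the largest power of four with $m\le d$ and $m<1/\gamma$. Then $m\ge\frac14\min\{d,1/\gamma\}$.

With probability $\gamma m$, draw $u$ uniformly from $\Phi\subset\mathbb R^m\subseteq\mathbb R^d$. Otherwise draw it uniformly from $\{\pm e_i:i>m\}$, or set $u=0$ if $m=d$.

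Consider the outcomes $y=\zeta^\top u$ for $\zeta\in\Phi$. We have $\mathbb Ey^2\le1/m$, and $|y|\le m^{-1/2}$ unless $u=\pm\zeta$. So (5) with $r=m^{-1/2}$ gives
$$\Delta^*\le\frac{2\gamma}{m+2}+\frac{4\gamma}m\le\frac{6\gamma}m. \tag{7}$$

Fix $\delta$. Its switched models, restricted to $\Phi$, form a linear space of dimension at most $2m$ that contains all linear functions. Let $(\varphi_i)$ be an orthonormal basis of this space in $L^2$ of the uniform distribution on $\Phi$. The function $L=\sum_i\varphi_i^2$ has mean at most $2m$.

For any switched model $f$, the error $\psi(z)=\zeta^\top z-f(z)$ lies in this space, so $|\psi(\zeta)|\le\sqrt{L(\zeta)}\,\|\psi\|_{L^2}$. By (4),
$$R(f)\ge(1-\gamma)\gamma m\|\psi\|_{L^2}^2+\gamma f(\zeta)^2 .$$
Since $\psi(\zeta)+f(\zeta)=1$, Cauchy–Schwarz gives
$$1\le\Big(\frac{L(\zeta)}{(1-\gamma)\gamma m}+\frac1\gamma\Big)R(f).$$

By Jensen's inequality and $\gamma<1/4$, the average of $\Delta(\delta)$ over $\zeta$ is at least $\gamma/(1+2/(1-\gamma))\ge\gamma/4$. This remains true after averaging over a random $\delta$. Comparing with (7), some $\zeta$ has ratio at least $m/24$. ∎

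For rare attacks, the constant in Proposition 2 is also nearly optimal.

**Proposition 4.** Fix $d$ and let $\gamma\to0$.

(a) If $m=4^j<d$ with $j\geq1$, there are feature distributions for which every deterministic detector has price at least $m/2-o(1)$.

(b) There are feature distributions for which every deterministic detector with an ellipsoidal acceptance region has price at least $d-o(1)$.

*Proof.* Fix $\lambda>0$ and a finite symmetric set $Z\subset\mathbb R^d$, both specified below. With probability $\lambda\gamma$, draw $u$ uniformly from $Z$. Otherwise draw it uniformly from the small cube $\{\pm\gamma^{1/4}\}^d$.

It suffices to consider a sequence $\gamma\to0$ and detectors whose prices stay bounded along it. For fixed $b\neq0$, the outcome $y=b^\top u$ is uniformly bounded and $\mathbb Ey^2\to0$. By (5), $\Delta^*=O(\gamma)$. Choose switched models with $R\le(1+o(1))\Delta(\delta)=O(\gamma)$.

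An alarm at a point of the small cube would cost a fixed multiple of $\sqrt\gamma$ for $b=e_1$. Hence all these points are eventually accepted. It follows that
$$R\ge(1-\gamma)(1-\lambda\gamma)\sqrt\gamma\,\|\theta_0-b\|^2,$$
so $\theta_0\to b$. Only finitely many $b$ are used below.

(a) Take $Z=\Phi\times\{\pm1\}\subset\mathbb R^{m+1}$ and $\lambda=m/2$.

Suppose a point $(\zeta,\pm1)$ is accepted, and take $b=(\zeta,0)$. Then (4) gives $R\ge(1-o(1))\gamma$. For small $\gamma$, (5) with $r=m^{-1/2}$ gives
$$\Delta^*\le\frac\gamma{m+2}+\frac\gamma m+o(\gamma)\le\frac{2\gamma}m .$$
If no point of $Z$ is accepted, take $b=e_{m+1}$. Then $R\ge(1-\gamma)\gamma m/2$, while (5) with $r=1$ gives $\Delta^*\le(1+o(1))\gamma$.

(b) Take $Z=\{\pm1\}^d$ and $\lambda=d2^d$. For each $b=e_i$, (5) gives $\Delta^*\le(1+o(1))\gamma$. If some point of $Z$ raises an alarm, then $R\ge(1-\gamma)\gamma d$.

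Otherwise the acceptance region $\{(u-c)^\top M(u-c)\le1\}$ contains $Z$. Averaging over $Z$ gives $\operatorname{tr}M\le1$, so $M_{ii}\le1/d$ for some $i$. Both points $c\pm\sqrt d\,e_i$ are then accepted. At one of them, $|f|\ge\sqrt d\,|\theta_0^\top e_i|$. For $b=e_i$, (4) gives $R\ge(1-o(1))\gamma d$. ∎

## IV. Method

Let $u_1,\dots,u_n$ now denote independent clean residuals, and let $V$ be their span. Fix $k>d$, and let $\widehat Q$ minimize
$$\sum_{i=1}^n(u_i^\top Qu_i-1)_+-\frac kd\log\det Q \tag{8}$$
over positive definite operators on $V$. The *empirical tail detector* accepts when
$$u\in V\quad\text{and}\quad u^\top\widehat Qu\le\tau:=\frac k{k-d}.$$

This slight enlargement of the ellipsoid makes a calibration set unnecessary. The proof is a leave-one-out stability argument, in the spirit of [9].

**Proposition 5.** Let $\alpha=k/(n+1)$. The empirical tail detector has expected false alarm rate at most $\alpha$, and its price is at most $2+\kappa+\tau d(1+1/\kappa)$.

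*Proof.* For a solution $Q$ of (8), write $q_i=u_i^\top Qu_i$. By optimality there are weights $w_i\in[0,1]$, equal to 1 if $q_i>1$ and to 0 if $q_i<1$, such that
$$\sum_iw_iu_iu_i^\top=\frac kd\,Q^{-1}. \tag{9}$$
Inverses are taken on the span and extended by zero. Taking the trace against $Q$ gives $\sum_iw_i\le\sum_iw_iq_i\le k$. Therefore, for every $t\ge0$,
$$h^2=\frac{\tau d}k\sum_iw_i(b^\top u_i)^2\le\frac{\tau d}k\Big[\sum_i\big((b^\top u_i)^2-t\big)_++kt\Big].$$
Hence $\mathbb Eh^2\le\tau dT/\alpha$. By (2), it remains to bound the false alarm rate.

Solve (8) for $n+1$ independent residuals, with the same $k$, and denote the solution by $Q,w_i,q_i$. At most $k$ indices have $q_j>1$. By exchangeability, it suffices to show that any $u_j$ with $q_j\le1$ is accepted by the detector trained on the other $n$ points.

Since $u_ju_j^\top\preceq Q^{-1}$, (9) gives $\sum_{i\ne j}w_iu_iu_i^\top\succeq(k/d-1)Q^{-1}$. Removing $u_j$ therefore does not change the span.

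Let $Q',w_i'$ be the solution without $u_j$, and put $q_i'=u_i^\top Q'u_i$. Let $\mu_l$ be the eigenvalues of $Q^{-1}Q'$ on the span. The weights are subgradients of the convex function $(q-1)_+$. By monotonicity and (9),
$$0\le\sum_{i\ne j}(w_i'-w_i)(q_i'-q_i)=w_j(q_j'-q_j)-\frac kd\sum_l\frac{(\mu_l-1)^2}{\mu_l}.$$

Let $\mu=\max_l\mu_l$, so that $q_j'\le\mu q_j$. If $\mu>1$, the display gives $(k/d)(\mu-1)^2/\mu\le\mu-1$, that is, $\mu\le\tau$. In all cases $q_j'\le\tau$, as required. ∎

**Proposition 6.** Let $\rho_n$ be the smallest worst-case price among all rules that construct a detector from $n\ge1$ clean feature samples. Then
$$\rho_n\asymp\min\Big\{\frac1\gamma,\ d+\frac d{n\gamma}\Big\}.$$

*Proof.* For the upper bound, take
$$k=d\max\{2,\ \gamma(n+1)/(1-\gamma)\}. \tag{10}$$
Then $\tau\le2$ and $d\le\kappa\le d+2d/(n\gamma)$. Proposition 5 gives the price $3d+4+2d/(n\gamma)$, and Lemma 1 gives $1/\gamma$.

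The lower bound is trivial for $\gamma>1/2$. By Proposition 3, it then suffices to show
$$\rho_n\ge\frac{1-\gamma}{128\,\gamma}\min\{1,d/n\}. \tag{11}$$

Let $m=\min\{d,n\}$ and $B=2/\sqrt\gamma$. Choose $a_1,\dots,a_m$ independently and uniformly from $\{1,B\}$. Let $u$ take each value $\pm a_ie_i$, $i\le m$, with probability $1/(4n)$. Spread the remaining mass uniformly on $\{\pm e_i:i>m\}$, or place it at 0 if $m=d$.

Take $b=\sum_{i\le m}e_i/a_i$. Then $|y|\le1$ and $\Delta^*\le4\gamma$. The zero model has risk at most 1, so we need only consider models with $R\le1$. By (4), these satisfy $\sup|f|\le\gamma^{-1/2}$.

Fix $i\le m$. With probability $(1-\frac1{2n})^n\ge\frac12$, neither point $\pm a_ie_i$ is sampled. Given this event, $\delta$ is independent of $a_i$. There are two cases.

- If $\delta$ accepts one of $\pm Be_i$, then $|\theta_0^\top e_i|\le1/2$. When $a_i=1$, the loss at both $\pm e_i$ is at least $1/4$.
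- If $\delta$ accepts neither, then when $a_i=B$ the loss at both $\pm Be_i$ is 1.

So with probability at least $1/4$, axis $i$ contributes at least $(1-\gamma)/(8n)$ to the risk of every such model. Summing over $i$, the mean of $\Delta(\delta)$ is at least $(1-\gamma)m/(32n)$. Some choice of the $a_i$ therefore gives (11). ∎

For $\gamma\le1/d$ with $\gamma d$ small, a price of order $d$ thus requires on the order of $1/\gamma$ samples, and this many suffice. Without protected features, the linear model can be learned from the same samples.

**Proposition 7.** Suppose that $x_p$ is empty and that $y$ has constant conditional variance $\sigma^2$. Use the empirical tail detector with (10). Let $\theta_0$ be the minimum-norm least-squares fit to the same $n$ samples, and let $\theta_1=0$. Then
$$\mathbb E\Delta(f)\le\big(5d+5+2d/(n\gamma)\big)\Delta^* .$$

*Proof.* Let $G=\sum_iu_iu_i^\top$. Given the training features, the mean of $\theta_0$ is the projection of $b$ on $V$, and its covariance is $\sigma^2G^{-1}$. By (9), $G^{-1}\preceq(d/k)\widehat Q$. Also $\tau d/k=\tau-1\le1$.

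The largest squared prediction is $\tau\theta_0^\top\widehat Q^{-1}\theta_0$. Its conditional mean is
$$h^2+\tau\sigma^2\operatorname{tr}(\widehat Q^{-1}G^{-1})\le h^2+d\sigma^2 .$$
We have $\gamma\sigma^2\le W$ and $\gamma\,\mathbb Eh^2\le\tau d(1+1/\kappa)K\le2(d+1)K$. The attack term of the risk is therefore at most $(2+2d)W+4(d+1)K$.

For an accepted test point $u$, the clean excess loss has conditional mean $\sigma^2\ell$, where $\ell=u^\top G^{-1}u\le\tau-1$. Thus $\ell\le\tau\ell/(1+\ell)$. The quantity $\ell/(1+\ell)$ is the leverage of $u$ among all $n+1$ points. These leverages are exchangeable and sum to at most $d$. Accepted points therefore contribute at most
$$(1-\gamma)\sigma^2\frac{\tau d}{n+1}\le(1-\gamma)\alpha\sigma^2\le\kappa W .$$

Rejected points contribute at most $(1+\kappa)K$, as in Lemma 2. The total is at most $(\kappa+4d+5)(K+W)$, and Lemma 1 finishes the proof. ∎

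## V. Numerical results

We evaluate the example of Proposition 1 in closed form, with $d=2$ and $p=\sqrt\gamma$. No simulation is involved.

For $\alpha\le p$, the minimizer of (6) is $Q=\operatorname{diag}(1/2,p/2)$. Indeed, the rare points lie on the boundary of this ellipsoid and the others lie inside. Giving the rare points weight $w=\alpha/p$ satisfies the optimality condition $\mathbb E[wuu^\top]=(\alpha/2)Q^{-1}$. The model $\theta_0=e_1$ then has risk $(1+\sqrt2)^2\gamma$. With the energy detector, every threshold and every model has risk at least $p/(1+p)$.

| $\gamma$ | Energy detector, at least | Tail detector, at most |
|---|---|---|
| $10^{-2}$ | $9.0\cdot10^{-2}$ | $5.9\cdot10^{-2}$ |
| $10^{-4}$ | $9.9\cdot10^{-3}$ | $5.9\cdot10^{-4}$ |
| $10^{-6}$ | $9.9\cdot10^{-4}$ | $5.9\cdot10^{-6}$ |

## VI. Conclusion

The switched model of [1] can be worse than the optimal predictor by an unbounded factor, even with two unprotected features. Replacing its covariance ellipsoid by a tail ellipsoid limits the factor to $d+2\sqrt d+2$ and preserves convex training. This order is optimal among all label-free detectors, and the leading constant is optimal among ellipsoids.

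For arbitrary detectors, the leading constant is determined only within a factor of two, along the dimensions $d=4^j+1$. The logistic loss, nonlinear regression functions and an estimated imputation matrix are not covered.
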